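# Longer Reads Can Identify Fewer Species: Divisibility and the Arithmetic Kakeya Problem in Microbial Community Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Microbial Community Reconstruction (MCR) problem, species frequencies are inferred from reads sampled uniformly from known reference sequences. Zuk et al. state that identifiability holds exactly from some critical read length onwards. We show that this is false and determine what can replace it. For sequences of a common length $n$, read lengths $L$ are ordered by the divisibility of $n-L+1$. For $L$ above a logarithmic threshold, we find the exact worst-case error of simulating shorter reads from longer ones, and we characterize the possible sets of non-identifiable lengths.

Our main result counts these lengths. Consider $N$ sequences of length $n$, without long internal repeats, that are identifiable at some read length at most $3n/4+1$. Fix $t\ge1$. Up to constant factors in $N$, the largest possible number of non-identifiable lengths $L\ge(1-\frac1{4t})n+1$ equals the largest number of distinct differences of $2t$-term arithmetic progressions in a set of $N$ integers. This number is $\Theta(N^2)$ for $t=1$ and superlinear for every $t$. Its exponent tends to $1$ as $t\to\infty$ if and only if the arithmetic Kakeya conjecture holds.

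## 1 Introduction

Sequencing a marker gene, such as the 16S rRNA gene, is a standard way to learn which microbes live in a sample and in what proportions. When the gene is sheared before sequencing, a read shows only part of it and may fit many species. The read length is therefore a basic design parameter, and one expects that raising it can only help.

For the assembly of unknown sequences, the role of read length is well studied. Ukkonen [2] and Pevzner [3] described the words that share the same substrings of a given length. Bresler, Bresler and Tse [4] related a critical read length to the repeats of a genome. Read length conditions for collections of random genomes were obtained in [5, 6].

When the sequences are known and only their frequencies are sought, identifiability is a rank condition. Hiller et al. [7] studied it for isoforms, and Zuk, Amir, Zeisel, Shamir and Shental [1] studied it for the MCR problem. Proposition 2 of [1] concerns databases of more than four sequences, none a substring of another. It asserts that such a database is identifiable exactly when the read length reaches a critical value. The proof treats a short read as the prefix of a long one, which omits the last few windows of each sequence.

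It is known that the ends of a word matter in this way. Ukkonen's rotations [2] change the ends while preserving the substring counts of one length. In the theory of $k$-abelian equivalence [8], equal counts at length $k$ imply equal counts at all shorter lengths once the prefixes of length $k-1$ agree. We know of no earlier work that determines which read lengths, or how many, can lose the identifiability of a mixture.

In this paper we answer both questions for sequences of equal length. We show that one extra base can destroy all information about a community, and that the correct order on read lengths is a divisibility order. We then reduce the number of failing long read lengths, in both directions, to the arithmetic Kakeya problem of Katz and Tao [9–11]. We do not solve that problem, but its known bounds give unconditional results for MCR. We also show that monotonicity does hold for databases that start with a unique common primer.

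## 2 The MCR Problem Formulation

### 2.1 Probabilistic Model

We use the uniform, error-free model of [1]. A *database* consists of distinct sequences $S_1,\dots,S_N$ over $\Upsilon=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, with lengths $n_1,\dots,n_N$. Positions are numbered from $0$, and $S[s,s+L)$ is the *window* of length $L$ at position $s$. We always take $L\le\min_j n_j$.

A *community* is a probability vector $\mathbf x\in\mathbb R^N$. A read is a uniformly chosen window of a species drawn from $\mathbf x$. Its law is $A^{(L)}\mathbf x$, where column $j$ of $A^{(L)}$ is the law of a uniform window of $S_j$.

**Definition 1.** The database is *identifiable* at $L$ if distinct communities have distinct read laws. Otherwise it *fails* at $L$.

Every column of $A^{(L)}$ sums to one. Hence the database is identifiable exactly when the columns are linearly independent [1, Proposition 1].

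*Remark 1.* Independent substitution errors with an invertible $4\times4$ error matrix multiply $A^{(L)}$ by an invertible Kronecker power. They do not change the set of failing lengths.

### 2.2 Comparing Read Lengths: Window Counts

A database *has length $n$* if all its sequences do. Each sequence then has

$$m=n-L+1$$

windows. We call $m$ the *window count*, and we also speak of identifiability or failure at $m$. Long reads have small window counts.

We work with formal real linear combinations of words. Let $P$ be the linear map that deletes the last letter of a word, and let $Q$ delete the first letter. These maps commute. Put

$$H_m=\sum_{s=0}^{m-1}Q^sP^{m-1-s},\qquad\text{so that}\qquad (P-Q)H_m=P^m-Q^m. \tag{1}$$

Then $H_mS_j$ is the sum of the $m$ windows of $S_j$. A database of length $n$ fails at $m$ exactly when $H_mc=0$ for some nonzero combination $c$ of its sequences.

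## 3 Species Identifiability and Read Length

We first ask how well a long read can imitate a short one. The best possible error in total variation distance $d_{TV}$ is Le Cam's deficiency [13]. All proofs are in the Appendix.

**Proposition 1.** *Let $1\le L'<L\le n$, and let $m'$ and $m$ be the corresponding window counts. Write $m'=tm+r$ with $0\le r<m$, and put*

$$\delta=\frac{r(m-r)}{mm'}.$$

1. *There is a stochastic matrix $T$ such that $d_{TV}(TA^{(L)}\mathbf x,A^{(L')}\mathbf x)\le\delta$ for every database of length $n$ and every $\mathbf x$.*
2. *If $4^{L'}\ge m$, there is a database of length $n$ on which every stochastic matrix has error at least $\delta$ for some $\mathbf x$.*
3. *For every $\ell\ge1$, there is a database of $4^\ell$ sequences of length $4^\ell+\ell$ that is identifiable at read length $\ell$, while all communities have the same read law at length $\ell+1$.*

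For $\ell\ge2$, part 3 contradicts [1, Proposition 2]. Its size $4^\ell$ is the largest that reads of length $\ell$ can ever identify.

The error $\delta$ vanishes exactly when $m$ divides $m'$. Thus failure at $m$ forces failure at its multiples. Above a logarithmic read length, this is the only relation between different lengths.

**Proposition 2.** *Let $\lambda=4\lceil\log_2(n+1)\rceil+3\le n$ and $I=\{1,\dots,n-\lambda+1\}$. A set $F\subseteq I$ is the set of failing window counts in $I$ of some database of length $n$ if and only if $1\notin F$ and $F$ is closed under taking multiples within $I$.*

In particular, the failing read lengths between $\lambda$ and $n/2$ can form an arbitrary set.

A loss of identifiability always requires the end of a sequence to overlap the start of a sequence. The next statement extends the prefix criterion of [8] to mixtures, and it allows unequal lengths.

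**Proposition 3.** *Suppose a database is identifiable at $L_0$. If it fails at $L>L_0$, then the prefix of length $L-1$ of some sequence is a suffix of some sequence. Consequently, in the range $\max(L_0,\kappa)<L\le\min_jn_j$:*

1. *no length fails if all sequences start with a common primer of length $\kappa$ that occurs nowhere else in the database;*
2. *at most $N(N-1)$ lengths fail if no word of length $\kappa$ occurs twice in the same sequence.*

## 4 The Number of Failing Read Lengths

Without internal repeats, a critical length therefore exists up to a number of exceptions that depends only on $N$. Some restriction on repeats is needed, since the pair $\mathtt{ACAC}\cdots$, $\mathtt{CACA}\cdots$ fails at exactly the even window counts. We now ask how far the quadratic bound can be lowered for reads that cover most of the sequence.

**Definition 2.** A database of length $n$ is *admissible* if it satisfies two conditions:

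- no word of length $\lceil n/8\rceil$ occurs twice in the same sequence;
- it is identifiable at some window count $m_0\ge n/4$.

For an integer $t\ge1$, let $E_t(N)$ be the largest number of failing window counts $m\le n/(4t)$, over all $n$ and all admissible databases of at most $N$ sequences.

Different sequences of an admissible database may be arbitrarily similar.

**Definition 3.** Let $D_k(N)$ be the largest number of distinct positive differences of $k$-term arithmetic progressions contained in a set of at most $N$ integers.

The following is our main result.

**Proposition 4.** *For all $t,N\ge1$,*

$$D_{2t}\big(\lfloor N/(16t)\rfloor\big)\ \le\ E_t(N)\ \le\ D_{2t}(13N).$$

*In the databases giving the lower bound, each counted length $L$ lies between two identifiable lengths $L-1$ and $L+1$. At $L$, two disjoint communities of $8t$ species each have the same read law.*

The progression length $2t$ is the same on both sides, so the growth exponents agree exactly. Put

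$$\gamma_k=\lim_{N\to\infty}\frac{\log D_k(N)}{\log N}.$$

The *arithmetic Kakeya conjecture* states that $\gamma_k\to1$ as $k\to\infty$. This is Conjecture 1′ of Green and Ruzsa [11], who prove it equivalent to the formulation of Katz and Tao. It implies that Besicovitch sets have full upper Minkowski dimension in every Euclidean space.

**Proposition 5.** *For each fixed $t$, we have $E_t(N)=N^{\gamma_{2t}+o(1)}$. Moreover:*

1. *$E_1(N)=\Theta(N^2)$, and $E_t(N)\le(13N)^{11/6}$ for $t\ge2$.*
2. *$\gamma_{2t}>1$ for every $t$. For large $t$, we have $1+c/\log\log t\le\gamma_{2t}<1.676$, where $c>0$ is absolute.*
3. *The arithmetic Kakeya conjecture holds if and only if, for every $\epsilon>0$, there is a $t$ with $E_t(N)=O(N^{1+\epsilon})$.*
4. *The equivalence in part 3 remains true if admissible databases must also be identifiable at some read length at most $\log_2n+5$.*

*Remark 2.* The numerical exponents come from [9–11]. Any improved bound on $D_k$ transfers through Proposition 4. See [12] for recent work on $k=3$.

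## 5 Discussion

For sequences of equal length, the critical read length of [1] must be replaced by a divisibility order. For admissible databases, the number of exceptional long read lengths is polynomial in $N$. However, it cannot be made linear by requiring reads to cover any fixed fraction, less than one, of the sequence.

The rank criteria and the error bounds of [1] do not rely on a critical length. Proposition 3 also restores monotonicity for amplicons with a unique common primer. The failures need references that start at different places in shared sequence, as can happen when entries are trimmed inconsistently or circular sequences are cut at different points. Our examples are constructed, and we make no claim about how often failures occur in existing databases.

For sequences of unequal lengths we have proved only the quadratic bound of Proposition 3. It would be interesting to know whether long reads improve it.

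## Appendix

### A.1 Proof of Proposition 1

*Part 1.* Given a read, output its window of length $L'$ at an independent random offset $J$. For each $0\le i<t$, give

$$\text{weight }\frac{t-i}{t(t+1)}\text{ to }J=im,\qquad\text{weight }\frac{i+1}{t(t+1)}\text{ to }J=im+r.$$

When $r=0$ the two weights are added. The weights sum to one, and $J\le m'-m=L-L'$.

The read starts at a uniform position $U\in[0,m)$ of its sequence, so the output starts at $U+J$. Consider a position $im+s<m'$ with $0\le s<m$.

- If $s<r$, the offsets that reach it are $im$ and $(i-1)m+r$. Its probability is $\frac1{m(t+1)}\le\frac1{m'}$.
- If $s\ge r$, the offsets are $im$ and $im+r$. Its probability is $\frac1{mt}\ge\frac1{m'}$.

There are $r(t+1)$ positions of the first kind. The distance of $U+J$ from the uniform law on $[0,m')$ is therefore

$$\frac{r(t+1)}{m'}-\frac rm=\delta. \tag{2}$$

The position is independent of the species. Passing from species and position to the word read cannot increase the distance.

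*Part 2.* Lempel [14] proved that for every $m\le4^{L'}$ there is a cyclic word $w$ of length $m$ whose $m$ cyclic windows of length $L'$ are distinct. Take the rotations $S_j=w^\infty[j,j+n)$ for $0\le j<m$.

Each $S_j$ has one window of length $L$ starting at each residue modulo $m$. So all columns of $A^{(L)}$ coincide, and for any $T$ the law $q=TA^{(L)}\mathbf x$ does not depend on $\mathbf x$.

Let $Y_j$ be the set of windows of length $L'$ that start at the residues $j,\dots,j+r-1$. Species $j$ gives $Y_j$ probability $r(t+1)/m'$. Each word lies in at most $r$ of the sets $Y_j$, so some $j$ has $q(Y_j)\le r/m$. By (2), the error for this species is at least $\delta$.

*Part 3.* Use the same database with $L'=\ell$, $L=\ell+1$ and $m=4^\ell$. Now $m'=m+1$. Up to the order of its rows, $A^{(\ell)}$ is the sum of the identity and the all-ones matrix, divided by $m+1$. This matrix is nonsingular. ∎

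### A.2 Proof of Proposition 2

Distinct sequences are identifiable at $m=1$. Closure under multiples follows from Proposition 1 with $r=0$.

Conversely, let $F$ satisfy both conditions. If $F$ is empty, take a single sequence. Otherwise put $b=\lceil\log_2(n+1)\rceil$. For $f\in F$, let $\beta_f$ be the $b$-digit binary expansion of $f$, written in the letters $\mathtt A,\mathtt C$. Let $w_f$ be $\mathtt G$ followed by the first $f-1$ letters of $(\mathtt T\beta_f)^\infty$, and set $U_f=w_f^\infty$. The database consists of the pairs

$$U_f[0,n),\quad U_f[1,n+1)\qquad(f\in F).$$

A window of $U_f$ of length $\lambda=4b+3$ determines $f$. If it has two letters $\mathtt G$, then $f$ is the distance between consecutive ones. Otherwise it has $2b+1$ consecutive letters with no $\mathtt G$, and these contain a complete block $\mathtt T\beta_f$.

For $L\ge\lambda$, the columns of different pairs therefore have disjoint supports. Two probability vectors are dependent only when they are equal, so the database fails exactly when the two columns of some pair coincide. The difference of those columns is

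$$\tfrac1m\big(U_f[0,L)-U_f[m,m+L)\big).$$

This is zero if $f$ divides $m$. Otherwise it is nonzero, because only the first word starts with $\mathtt G$. The failing counts in $I$ are thus the multiples of elements of $F$, and these form $F$. ∎

### A.3 Proof of Proposition 3

Let $\sigma_\ell(S)$ be the sum of the windows of length $\ell$ of $S$. Let $p_j$ and $q_j$ be the prefix and suffix of length $L-1$ of $S_j$. Suppose that $\sum_ja_j\sigma_L(S_j)=0$ with $a\ne0$. Applying $P-Q$ and using (1) gives

$$\sum_ja_jp_j=\sum_ja_jq_j.$$

If no $p_j$ equals any $q_i$, both sides vanish. We also have

$$\sigma_{L_0}(S_j)=P^{L-L_0}\sigma_L(S_j)+\sigma_{L_0}(q_j).$$

Hence $\sum_ja_j\sigma_{L_0}(S_j)=0$, which contradicts identifiability at $L_0$.

So for each failing $L>\max(L_0,\kappa)$, the first $\kappa$ letters of some $S_j$ occur in some $S_i$ at position $n_i-L+1>0$. The hypothesis of part 1 excludes this. Under the hypothesis of part 2, we have $i\ne j$, and the pair $(i,j)$ determines $L$. ∎

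### A.4 Proof of Proposition 4: Upper Bound

We first show that a failure forces one long word to occur at $2t$ equally spaced positions.

**Lemma 1.** *Suppose a database of length $n$ is identifiable at $m_0$ and fails at $m$, where $tm\le m_0$ and $(2t+1)m<n$. Then there is a word $u$ of length $n-(2t+1)m$ such that, for each $i=1,\dots,2t$, some sequence contains $u$ at position $im$.*

*Proof.* Take a nonzero combination $c$ of the sequences with $H_mc=0$. Form a directed multigraph on words of length $n-m$, with an edge from $P^mS$ to $Q^mS$ for each $S$ in the support of $c$. A walk may use edges in either direction. Its *height* rises by one on a forward step and falls by one on a backward step. Its *span* is its greatest height minus its least height.

**Step 1: some walk has span at least $2t$.** Suppose not. Every closed walk then has net height zero, since otherwise repeating it gives unbounded span. So the vertices of each component can be assigned heights that rise by one along every edge.

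The heights of a component with an edge form an interval of between $2$ and $2t$ integers. Translate them so that they lie in $[0,2t-1]$ and include both $t-1$ and $t$.

Let $c_i$ be the part of $c$ on edges from height $i-1$ to height $i$. Then

$$c=c_1+\dots+c_{2t-1},\qquad c_t\ne0,\qquad c_0=c_{2t}=0.$$

By (1), $P^mc=Q^mc$. Comparing the coefficients of the vertices of height $i$ gives $P^mc_{i+1}=Q^mc_i$ for $0\le i<2t$. Iterating this identity, we obtain for $0\le i<t$

$$P^{im}c_i=0,\qquad P^{im}c_{t+i}=Q^{im}c_t,\qquad Q^{tm}c_t=0. \tag{3}$$

Since $m_0-m\ge(t-1)m$, the first two identities in (3) give

$$P^{m_0-m}c=\sum_{i=0}^{t-1}Q^{im}P^{m_0-m-im}c_t.$$

Apply $H_m$, and then use the third identity:

$$0=P^{m_0-m}H_mc=\sum_{s=0}^{tm-1}Q^sP^{m_0-1-s}c_t=H_{m_0}c_t.$$

As $c_t\ne0$, this contradicts identifiability at $m_0$.

**Step 2: the common word.** Truncate a walk from Step 1 so that its span is exactly $2t$, and translate its heights to $[0,2t]$. Write each vertex visited at height $h$ on the integer interval $[hm,hm+n-m)$. Write each sequence traversed between heights $h$ and $h+1$ on $[hm,hm+n)$. Every sequence then agrees with its two end vertices on their intervals.

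All these intervals contain $[2tm,n-m)$. Hence all the words along the walk carry the same word $u$ there. Each $h=0,\dots,2t-1$ is used by some sequence, and that sequence contains $u$ at position $(2t-h)m$. ∎

The word $u$ depends on $m$. To place all the progressions in one small set, we use random minimizers [15, 16].

Take an admissible database, and put $\kappa=\lceil n/8\rceil$ and $\ell=\lceil n/4\rceil$. Order the words of length $\kappa$ uniformly at random. In every window of length $\ell$ of every sequence, mark the starting position of its smallest subword of length $\kappa$. This position is unique, by admissibility.

Two consecutive windows together contain $\ell-\kappa+2>n/8$ subwords of length $\kappa$, all distinct. They mark different positions only if the smallest of these is the first or the last. This has probability less than $16/n$. The expected number of marks in one sequence is therefore at most

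$$1+(n-\ell)\frac{16}n\le13.$$

Fix an order that gives at most $13N$ marks in total. Let $B$ be the set of integers that are marked positions in at least one sequence.

Now let $m\le n/(4t)$ fail. Then $tm\le m_0$ and $n-(2t+1)m\ge n/4$, so Lemma 1 gives a word $u$ of length at least $\ell$. Let $a$ be the position of the smallest subword of length $\kappa$ in $u[0,\ell)$. Then $B$ contains

$$a+m,\ a+2m,\ \dots,\ a+2tm.$$

Every failing $m\le n/(4t)$ is thus the difference of a $2t$-term progression in $B$. Hence $E_t(N)\le D_{2t}(13N)$. ∎

### A.5 Proof of Proposition 4: Lower Bound

By a *class modulo $m$* in $[0,g)$ we mean the set of all integers of $[0,g)$ with a given residue.

**Lemma 2.** *Let $Z\subseteq[0,g)$ be a nonempty set of integers, and suppose $b=\lceil\log_2(n+g)\rceil\le n$. There is a database of length $n$, with at most $4|Z|$ sequences, such that:*

1. *no word of length $b$ occurs twice in the same sequence;*
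2. *a window count $m\le\min(g,n-b+1)$ fails if and only if $Z$ contains two classes modulo $m$ in $[0,g)$.*

*Proof.* From a binary de Bruijn sequence, take a word $W$ of length $n+g-1$ over $\{\mathtt A,\mathtt C\}$ whose windows of length $b$ are distinct. To *recode* a position is to replace $\mathtt A$ by $\mathtt G$, or $\mathtt C$ by $\mathtt T$. Define variants $W_v$ with signs $\epsilon_v$ as follows.

- If $g<n$, take the four words obtained by recoding a subset of the positions $\{g-1,n-1\}$. The sign is $+1$ for even subsets and $-1$ for odd ones.
- If $g\ge n$, take $W$ with sign $+1$, and $W$ recoded on all of $[n-1,g-1]$ with sign $-1$.

The database consists of the words $W_v[z,z+n)$ with $z\in Z$. Undoing the recoding shows that any window of length at least $b$ determines its position in $W$. This proves part 1.

Let $L=n-m+1\ge b$. Call a position $s$ *special* if $m-1\le s\le g-1$. In the first case, this says that $[s,s+L)$ contains both recodable positions. In the second case, it says that $[s,s+L)$ meets the recoded interval. Therefore:

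- at a special $s$, the windows $W_v[s,s+L)$ are all different;
- at any other $s$, we have $\sum_v\epsilon_vW_v[s,s+L)=0$.

Taking $m=1$ shows that the database sequences are distinct.

Consider $c=\sum_{v,z}f_v(z)\,W_v[z,z+n)$, where each $f_v$ is a function on $[0,g)$ supported in $Z$. The sequence starting at $z$ contains the window at $s$ exactly when $s-m<z\le s$. If $H_mc=0$, the special positions show that each $f_v$ sums to zero over every $m$ consecutive points of $[0,g)$. Conversely, if $f$ has this property, then $f_v=\epsilon_vf$ gives $H_mc=0$.

A function has this property exactly when it is constant on each class modulo $m$ and its $m$ values sum to zero. A nonzero such function supported in $Z$ exists exactly when $Z$ contains two classes. ∎

We now turn progressions into full classes by adding one large number to all their differences. Green and Ruzsa use this device in [11, Proposition 4.1].

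Let $B\subseteq[0,\Delta]$ be a nonempty set of integers, where $\Delta\ge1$ is an integer. Put

$$M=32t\Delta,\qquad g=2tM+M/4,\qquad m_0=t(M+2\Delta)+1,$$

$$Z=\{M/2+iM+2a+e:\ 0\le i<2t,\ a\in B,\ e\in\{0,2\}\}.$$

Then $Z\subseteq[0,g)$ consists of at most $4t|B|$ even integers. The number $m_0$ is odd, and $2m_0\le g\le3m_0$.

Apply Lemma 2 with $n=4m_0$. Since $n\ge140$ and $g<n$, we have $b\le\lceil n/8\rceil$, and the lemma covers every $m\le m_0$. The database has at most $16t|B|$ sequences.

*Every odd $m\le m_0$ is identifiable.* As $2m\le g$, each class modulo $m$ contains two points at distance $m$. One of them is odd, so no class lies in $Z$. In particular $m_0=n/4$ is identifiable, and the database is admissible.

*Every difference gives a failure.* Suppose $B$ contains $a,a+d,\dots,a+(2t-1)d$ with $d\ge1$. Put $m=M+2d$. Since $d\le\Delta$, we have $tm<m_0$, and so $m\le n/(4t)$.

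For $e\in\{0,2\}$, let $z=M/2+2a+e$. Then $z<m$ and $z+2tm>g$. So the class of $z$ consists of the $2t$ points

$$z+im=M/2+iM+2(a+id)+e\qquad(0\le i<2t),$$

all of which lie in $Z$. The two values of $e$ give different classes, so $m$ fails.

Distinct differences $d$ give distinct counts $m$. The neighbours $m\pm1$ are odd and at most $m_0$, so they are identifiable. Taking $f=1$ on one class and $f=-1$ on the other gives a kernel vector with $8t$ coefficients $+1$ and $8t$ coefficients $-1$. Its positive and negative parts, normalized, are the two communities in the statement.

Finally, choose $B$ to attain $D_{2t}(\lfloor N/(16t)\rfloor)$. If this number is zero, there is nothing to prove. ∎

### A.6 Proof of Proposition 5

Suppose $B_1$ and $B_2$ contain $k$-term progressions with differences $d_1$ and $d_2$. Then $B_1+KB_2$ contains one with difference $d_1+Kd_2$. For large $K$, different pairs $(d_1,d_2)$ give different values. Thus $D_k(N_1N_2)\ge D_k(N_1)D_k(N_2)$.

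For $k\ge2$, the function $D_k$ is also nondecreasing and at most $N^2$. Fekete's argument shows that the limit $\gamma_k$ exists. Proposition 4 then gives $E_t(N)=N^{\gamma_{2t}+o(1)}$. Clearly $\gamma_k$ is nonincreasing in $k$.

*Part 1.* We have $D_2(N)=\binom N2$. Katz and Tao [9, Theorem 1.1] proved that if $|B|\le N$ and the pairs in $G\subseteq B\times B$ have at most $N$ distinct sums, then they have at most $N^{11/6}$ distinct differences. Apply this to the end points of the three-term progressions in $B$, whose sums are twice their midpoints. It gives $D_k(N)\le N^{11/6}$ for $k\ge3$.

*Part 2.* By [11, Theorem 1.2], for large fixed $k$ there are sets of at most $D^{1-c'/\log\log k+o(1)}$ integers that contain a $k$-term progression of every difference $1,\dots,D$. Here $c'>0$ is absolute. This gives the lower bound for large $t$, and monotonicity gives $\gamma_{2t}>1$ for all $t$.

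By [10], there is a finite set of slopes $\rho\in\mathbb Q\cup\{\infty\}$, none equal to $-1$, with the following property. If each form $x+\rho y$ takes at most $N$ values on $G\subset\mathbb Z^2$, then $x-y$ takes $O(N^{1.6752})$ values on $G$. For $\rho=\infty$ the form is $y$, and $\rho/(1+\rho)$ is read as $1$.

As in [11, Section 2], choose positive integers $q,h$ such that every $q\rho/(1+\rho)$ is an integer in $[-h,h]$. For each difference $d$ of a $(2h+1)$-term progression in $B$, take the centre $a$ of one such progression and put $(a,a+qd)$ in $G$. Each form then takes its values in a dilate of $B$. Hence $\gamma_{2h+1}\le1.6752$.

*Part 3.* This follows from $E_t(N)=N^{\gamma_{2t}+o(1)}$ and the monotonicity of $\gamma_k$.

*Part 4.* The upper bound of Proposition 4 still applies to the smaller class of databases. For the lower bound, repeat the construction of A.5 with $4t$ in place of $t$, but take

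$$n=m_0+\lceil\log_2(5m_0)\rceil.$$

Then $m_0\ge521$, $n\le2m_0$ and $n+g\le5m_0$. So Lemma 2 again covers every $m\le m_0$, with $b\le\lceil n/8\rceil$. The database is admissible, and it is identifiable at read length $n-m_0+1\le\log_2n+5$.

Each difference of an $8t$-term progression in $B$ gives a failing count $m\le m_0/(4t)\le n/(4t)$. The restricted maximum therefore lies between $D_{8t}(\lfloor N/(64t)\rfloor)$ and $D_{2t}(13N)$. The exponents of these two bounds have the same limit as $t\to\infty$. ∎
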